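# Sharp Sobolev Regularity of Optimal Controls Under Mangasarian–Fromovitz and Legendre Type Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract—** Necessary conditions for mixed constrained control problems survive when full rank of the constraints is weakened to a Mangasarian–Fromovitz condition. We ask what happens to the regularity of the optimal control. For twice continuously differentiable constraints, and under a strengthened Legendre type condition, we show that bounded extremal controls belong to $W^{1,2}$. In the interior of the time interval this remains true when pure state constraints of any order are added, with no qualification on them.

The result is sharp. We construct an autonomous minimum energy problem with convex quadratic constraints whose optimal control fails to be Lipschitz on an open set of initial states. For a residual subset of these states it also violates any prescribed modulus of continuity $o(\sqrt\delta)$.

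## I. INTRODUCTION

The regularity of an optimal control decides how well it can be approximated, and it is a standing hypothesis in the error analysis of numerical methods. We study it for the problem

$$
(P)\quad\begin{cases}\text{Minimize } l(x(0),x(1))\ \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t))\quad\text{a.e.}\\ 0=b(t,x(t),u(t))\quad\text{a.e.}\\ 0\ge g(t,x(t),u(t))\quad\text{a.e.}\\ (x(0),x(1))\in C,\end{cases}
$$

where $t\in[0,1]$, $x\in\mathbb R^n$, $u\in\mathbb R^k$, and $b$, $g$ are vector valued.

In [1] de Pinho proposed replacing the full rank assumption on the mixed constraints by a Mangasarian–Fromovitz type hypothesis, HMF. The existence of multipliers under hypotheses of this kind, and beyond them, has been studied at length [2]–[6]. Full rank has a second classical use, however. For smooth problems that are strongly convex in the control, independence of the active gradients makes the optimal control Lipschitz. This goes back to Hager [7] and Malanowski [8]; see [9] for mixed and pure state constraints together. *How much of this regularity is left under HMF?*

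Galbraith and Vinter [10] relaxed the independence of *pure state* constraints to positive linear independence and retained Lipschitz continuity, for a fixed control set. Shvartsman and Vinter [11] considered moving control sets. When the motion is merely Lipschitz, they obtained a Hölder type property and a counterexample to Lipschitz continuity.

For dependent mixed constraints one can apply perturbation theory to the pointwise maximization of the Hamiltonian. In the strongly convex case this gives Hölder continuity with exponent $1/2$ [12], and Robinson [13] showed that the maximizer need not be a Lipschitz function of the parameters. These facts do not decide whether optimal controls have bounded variation, or whether smooth data can produce non-Lipschitz ones.

We show that, for $C^2$ constraints, bounded controls and a strengthened Legendre type condition, the answer is $W^{1,2}$. In particular the control is absolutely continuous. Its averages on a mesh of size $\delta$ approximate it in $L^2$ to order $\delta$, whereas the Hölder estimate gives order $\sqrt\delta$. No better integrability of the derivative holds, even for one fixed autonomous problem with convex quadratic data. To our knowledge both statements are new. For normal minimizers of smooth problems convex in the control, we also determine the possible sets of non-Lipschitz instants.

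Sections II and III fix notation and define extremals. Section IV discusses the mixed constraints. The results are stated in Section V and proved in Section VI.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $N_C$ for the limiting normal cone, $\partial$ for the limiting subdifferential and $\operatorname{co}\partial$ for the Clarke subdifferential. The letter $c$ denotes constants that may change from line to line.

A *process* is an absolutely continuous $x$ together with a measurable $u$ satisfying the constraints. It is a *weak local minimizer* if it minimizes the cost among processes uniformly close to it in both $x$ and $u$. A bar over a function indicates evaluation along the reference process $(\bar x,\bar u)$, and $\mathcal I_a(t)=\{i:\bar g_i(t)=0\}$. A control that has a continuous representative is identified with it.

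Let $(P_\psi)$ be $(P)$ with the additional vector constraint $\psi(t,x(t))\le0$ for all $t$. Our standing hypothesis is the following.

**H1** The data are defined for all real values of their arguments. The functions $f$ and $l$ are locally Lipschitz and $b,g,\psi$ are $C^2$, in all variables jointly. The set $C$ is closed and $\bar u$ is essentially bounded.

Under H1 the arc $\bar x$ is Lipschitz.

## III. UHI-TYPE CONDITIONS

As in [1], set
$$H(t,x,p,q,r,u)=p\cdot f(t,x,u)+q\cdot b(t,x,u)+r\cdot g(t,x,u).$$
We use the Unmaximized Hamiltonian Inclusion (UHI), with the usual measure for pure state constraints.

*Definition 3.1:* A process $(\bar x,\bar u)$ of $(P_\psi)$ is an *extremal* if there exist $p$ of bounded variation, integrable functions $q,r,\xi$, and a vector $\nu$ of finite nonnegative measures such that

- (i) $(\xi(t),0)\in\operatorname{co}\partial_{x,u}H(t,\bar x(t),p(t),q(t),r(t),\bar u(t))$ a.e.;
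- (ii) $-dp=\xi\,dt-\nabla_x\bar\psi^{\,T}d\nu$ on $(0,1)$;
- (iii) $r(t)\le0$ and $r(t)\cdot\bar g(t)=0$ a.e.;
- (iv) each $\nu_i$ is supported in $\{t:\bar\psi_i(t)=0\}$.

For $(P)$ we take $\nu=0$ and $p$ absolutely continuous. Then (i) and (ii) reduce to the inclusion $(-\dot p,0)\in\operatorname{co}\partial_{x,u}H$ of [1].

## IV. MIXED CONSTRAINTS

Full rank hypotheses ask that the rows of $\nabla_u\bar b(t)$ and the vectors $\nabla_u\bar g_i(t)$, $i\in\mathcal I_a(t)$, be uniformly independent. The alternative in [1] is the following, except that we allow $|h|\le1$ in place of $|h|=1$.

**HMF** There exist $\kappa>0$ and a measurable function $h$ such that, for almost every $t$, we have $|h(t)|\le1$ and
$$\det\nabla_u\bar b\,\nabla_u\bar b^{\,T}\ge\kappa,\qquad \nabla_u\bar b\,h=0,\qquad \nabla_u\bar g_i\cdot h\le-\kappa\quad(i\in\mathcal I_a(t)).$$

*Lemma 4.1:* Under H1 and HMF, the multipliers of an extremal satisfy $|q|+|r|+|\xi|\le c|p|$ a.e.

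*Proof:* By (i), $(\xi,0)=(\xi_0,\zeta)+\nabla_{x,u}(q\cdot b+r\cdot g)$ with $|(\xi_0,\zeta)|\le c|p|$. Multiplying the $u$-component by $h$ and using (iii) gives $\kappa\sum_i|r_i|\le|\zeta|$. The determinant condition then bounds $q$, and the $x$-component bounds $\xi$. ∎

HMF places no condition on an inequality that is active at a single instant. Such an inequality may be a pure state constraint requiring an atomic multiplier. For the *existence* of multipliers we therefore use a pointwise version.

**MF** At each $(t,x,u)$ with $t\in[0,1]$, $b=0$ and $g\le0$, the matrix $\nabla_ub$ is surjective, and some $h\in\ker\nabla_ub$ satisfies $\nabla_ug_i\cdot h<0$ for all active $i$.

By compactness, MF implies HMF along any process with bounded control. The next statement is a special case of the results of Clarke and de Pinho [4].

*Proposition 4.2:* Assume H1 and MF, and let $f$ be $C^1$. A weak local minimizer $(\bar x,\bar u)$ of $(P)$ is an extremal, with multipliers satisfying, for some $\lambda\ge0$,
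$$\lambda+\|p\|_{L^\infty}>0,\qquad (p(0),-p(1))\in\lambda\,\partial l(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1)).$$

We call the minimizer *normal* if one can take $\lambda=1$. This is automatic when $x(1)$ is free: $\lambda=0$ would give $p(1)=0$, and then $p\equiv0$ by Lemma 4.1 and Gronwall's inequality.

Our examples use a variant of Robinson's construction [13], in which two constraint gradients merge. For parameters $(y,a)\in\mathbb R^2$, consider the program
$$\text{Minimize }\tfrac12(w^2+v^2)\quad\text{subject to}\quad v\ge1+\tfrac12(a+w)^2+y,\quad v\ge1+\tfrac12(a-w)^2-y.\tag{1}$$

*Lemma 4.3:* Program (1) has a unique solution $(W,V)(y,a)$. This solution is continuous, and it is locally Lipschitz away from $(y,a)=(0,0)$. The value $\varphi$ is convex and has its minimum at $(0,0)$. Moreover $(W,V)(y,0)=(0,1+|y|)$, and
$$W(y,a)=-y/a\qquad\text{if } a\ne0 \text{ and } |y|\le a^2/2.\tag{2}$$

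*Proof:* The best $v$ for a given $w$ is
$$R=1+\tfrac12(a^2+w^2)+|y+aw|\ge1,$$
a maximum of two convex functions of $(y,a,w)$. Hence $\frac12(w^2+R^2)$ is jointly convex and is strongly convex in $w$. This gives uniqueness, continuity, the assertions about $\varphi$, and the formula for $a=0$.

At $w=-y/a$ the subdifferential in $w$ is $(1+R)w+Ra[-1,1]$. It contains zero when $|w|\le|a|/2$, which proves (2).

Finally, the active gradients are dependent only if $a=0$ and $y+aw=0$. Away from the origin, local Lipschitz continuity is therefore the classical result for strongly convex programs with independent active gradients [7], [12]. ∎

## V. MAIN RESULTS

We consider two alternative forms of the strengthened Legendre condition. Both refer to the multipliers of a given extremal.

**L1** There exist $\gamma,M>0$ and an open convex set $O$, containing $(t,\bar x(t),\bar u(t))$ for almost every $t$, such that for almost every $t$ the function
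$$(s,x,u)\mapsto H(s,x,p(t),q(t),r(t),u)+\gamma|u|^2-M(s^2+|x|^2)$$
is concave on $O$.

**L2** The function $f$ is $C^2$, $\bar u$ is continuous, and there exist $\gamma,M,\varepsilon>0$ such that, for almost every $t$ and all $|d|\le\varepsilon$,
$$\nabla_u^2\bar H[d,d]\le-\gamma|d|^2+M\Big(|\nabla_u\bar b\,d|^2+\sum_i|r_i|\,|\nabla_u\bar g_i\cdot d|^2+|(\bar g+\nabla_u\bar g\,d)^+|^2\Big).$$

Hypothesis L1 admits nonsmooth dynamics and does not presuppose continuity of $\bar u$. Hypothesis L2 is local and requires no convexity.

For $(P)$ under HMF, with $f\in C^2$ and $\bar u$ continuous, L2 follows from the usual strong second order condition. That condition asks that, for every $t$ and every $(q,r)$ with $r\le0$, $r\cdot\bar g=0$ and $\nabla_uH=0$, the form $\nabla^2_uH$ be negative definite on
$$\{d:\nabla_u\bar b\,d=0,\ \ r_i\nabla_u\bar g_i\cdot d=0\text{ for all }i\}.$$
Indeed, suppose the inequality in L2, without its last term, failed for $\gamma=1/j$ and $M=j$ for every $j$. A cluster point of the corresponding times, bounded multipliers and unit vectors would violate the condition.

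**Theorem 5.1:** Let $(\bar x,\bar u)$ be an extremal of $(P_\psi)$. Assume H1, HMF, and either L1 or L2. Then
$$\bar u\in W^{1,2}([\alpha,\beta]),\qquad \bar x\in W^{2,2}([\alpha,\beta])$$
whenever $0<\alpha<\beta<1$. One may take $\alpha=0$ if $\nu$ vanishes on some interval $(0,\epsilon)$, and $\beta=1$ if it vanishes on some interval $(1-\epsilon,1)$. In particular, for $(P)$ we have $\bar u\in W^{1,2}([0,1])$.

HMF is used only to bound the multipliers. Nothing is assumed about the order of the pure state constraints, their gradients or their contact sets.

For minimizers, the following hypothesis can be checked on the data. A running cost is brought to the form $(P)$ by adding a state.

**HC** The cost is $l(x(0),x(1))+\int_0^1L(t,x,u)\,dt$. The functions $L,f,b,g$ are $C^2$, $f$ and $b$ are affine in $u$, each $g_i$ is convex in $u$, $\nabla_u^2L$ is positive definite, and MF holds.

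**Corollary 5.2:** Under H1 and HC, the control of a normal weak local minimizer of $(P)$ belongs to $W^{1,2}([0,1])$.

We now show that this conclusion cannot be improved.

**Theorem 5.3:** There is an autonomous problem satisfying HC, with affine dynamics, cost $\frac12\int_0^1|u|^2dt$, inequality constraints that are convex quadratic functions of $(x,u)$, prescribed $x(0)$ and free $x(1)$, and there is a nonempty open set $\Omega$ of initial states, such that:

- (a) For each initial state in $\Omega$, the optimal control is unique, belongs to $W^{1,2}$, and is not Lipschitz.
- (b) Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(\delta)=o(\sqrt\delta)$ as $\delta\downarrow0$. The initial states for which
$$\sup_{s\ne t}\frac{|\bar u(s)-\bar u(t)|}{\omega(|s-t|)}<\infty$$
form a meagre subset of $\Omega$.

Take $\omega(\delta)=\sqrt\delta/\log(e/\delta)$. For a residual set of initial states in $\Omega$, the optimal control then has no Hölder exponent above $1/2$, and so lies in no $W^{1,s}$ with $s>2$.

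More generally, let $\Phi$ be convex and strictly increasing, with $\Phi(0)=0$ and $\Phi(s)/s^2\to\infty$. By Jensen's inequality, $\int\Phi(|\dot{\bar u}|)\,dt<\infty$ implies a modulus $c\,\delta\,\Phi^{-1}(1/\delta)=o(\sqrt\delta)$. This integral is therefore infinite on a residual subset of $\Omega$.

The next result is in the spirit of Davie's description of singular sets in the calculus of variations [14]. Here the singular set may have positive measure.

**Theorem 5.4:** In the setting of Corollary 5.2, let $\Sigma$ be the set of instants having no neighbourhood in $[0,1]$ on which $\bar u$ is Lipschitz. Then $\Sigma$ is closed and nowhere dense. Conversely, every closed nowhere dense subset of $[0,1]$ occurs as $\Sigma$ for such a problem with $C^\infty$ data, two controls and two inequality constraints.

Two examples clarify the role of the hypotheses.

*Example 5.5:* The $C^2$ assumption cannot be replaced by $C^{1,\beta}$ for any $\beta<1$. Minimize the integral of the cost in (1) under the constraints in (1), with
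$$a(t)=t^N,\qquad y(t)=\tfrac12t^{2N}\sin(t^{-N}),\qquad N\ge2\text{ an integer}.$$
Since $\dot y=O(t^{N-1})$ and $\ddot y=O(t^{-2})$, the data are $C^{1,\beta}$ with $\beta=(N-1)/(N+1)$. The other parts of HC hold. By (2), $\bar w(t)=-\frac12t^N\sin(t^{-N})$, which has unbounded variation.

*Example 5.6:* Uniform quadratic growth over the feasible controls cannot replace L1 or L2. Minimize $\int_0^1v\,dt$ subject to
$$v\ge u^2,\qquad v\ge2t-u^2,\qquad u\ge0.$$
The solution is $(\bar u,\bar v)=(\sqrt t,t)$, and HMF holds with $h$ proportional to $(1,3)$. Every feasible point satisfies $v-\bar v\ge|u^2-\bar u^2|\ge(u-\bar u)^2$. Hence $v-\bar v\ge\frac12|(u,v)-(\bar u,\bar v)|^2$ within distance one of the solution. Nevertheless $\bar u\notin W^{1,2}([0,1])$.

## VI. PROOFS

### A. Proof of Theorem 5.1 and Corollary 5.2

We compare the extremal with its two translates in time. Second differences are a classical tool for elliptic equations and obstacle problems; see in particular Frehse [15]. Their advantage here is that no differences of $q$ or $r$ have to be estimated.

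By Lemma 4.1, the functions $p,q,r,\xi$ are essentially bounded. Let $\mathcal T\subset(0,1)$ be a set of full measure on which these bounds, and all relations assumed almost everywhere, hold.

**Step 1:** *There exist $\gamma_0,\delta_0>0$ and a bounded function $\theta$ such that, for $s,t\in\mathcal T$ with $|s-t|\le\delta_0$,*
$$p(t)\cdot(\bar f(s)-\bar f(t))\le\theta(t)(s-t)+\xi(t)\cdot(\bar x(s)-\bar x(t))-\gamma_0|\bar u(s)-\bar u(t)|^2+c|s-t|^2.\tag{3}$$

Let $H^t(s,x,u)$ denote $H$ with its multipliers frozen at time $t$. Feasibility and complementarity give
$$D:=H^t(s,\bar x(s),\bar u(s))-H^t(t,\bar x(t),\bar u(t))=p(t)\cdot(\bar f(s)-\bar f(t))+\sum_i|r_i(t)|\,|\bar g_i(s)|.\tag{4}$$
Put $d=\bar u(s)-\bar u(t)$, $e=\bar x(s)-\bar x(t)$ and $\delta=|s-t|$, so that $|e|\le c\delta$.

Assume L1. By Definition 3.1(i), the vector $(\xi(t)-2M\bar x(t),\,2\gamma\bar u(t))$ is a supergradient in $(x,u)$ of the concave function in L1, at $(t,\bar x(t),\bar u(t))$. It extends to a supergradient in $(s,x,u)$ [16, Theorem 23.9]. The added component is bounded by a local Lipschitz constant, which is uniform in $t$. The supergradient inequality reads
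$$D\le\theta(t)(s-t)+\xi(t)\cdot e-\gamma|d|^2+M(\delta^2+|e|^2)$$
with $\theta$ bounded. Together with (4), this gives (3).

Assume L2 instead. Now $\nabla_u\bar H=0$ and $\xi=\nabla_x\bar H$, and we let $\theta$ be the partial derivative of $H$ with respect to time. By uniform continuity, $d\to0$ uniformly as $\delta\to0$. Taylor's formula gives, with uniform remainders,
$$D=\theta(t)(s-t)+\xi(t)\cdot e+\tfrac12\nabla_u^2\bar H(t)[d,d]+O(\delta^2+\delta|d|)+o(|d|^2).\tag{5}$$
It also gives
$$\nabla_u\bar b(t)d=O(\delta+|d|^2),\qquad \bar g(t)+\nabla_u\bar g(t)d=\bar g(s)+O(\delta+|d|^2).$$
We have $\bar g(s)\le0$, and $\bar g_i(t)=0$ whenever $r_i(t)\ne0$. Hence L2 yields
$$\tfrac12\nabla_u^2\bar H(t)[d,d]\le-\tfrac\gamma2|d|^2+M\sum_i|r_i(t)|\,\bar g_i(s)^2+O(\delta^2+|d|^4).$$
For small $\delta_0$ we have $M|\bar g_i(s)|\le1$ whenever $r_i(t)\ne0$. The middle term is then at most the sum in (4). Combining this with (4), (5) and Young's inequality gives (3) with $\gamma_0=\gamma/4$.

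**Step 2:** *A differential inequality.* For small $\delta>0$ and $t\in[\delta,1-\delta]$, set
$$X(t)=\bar x(t+\delta)-2\bar x(t)+\bar x(t-\delta).$$
For almost every $t$, the instants $t$ and $t\pm\delta$ all lie in $\mathcal T$. Add (3) for $s=t+\delta$ and for $s=t-\delta$. The terms in $\theta$ cancel, and we obtain
$$\gamma_0|\bar u(t+\delta)-\bar u(t)|^2\le\xi\cdot X-p\cdot\dot X+c\delta^2\quad\text{a.e.}$$
Since $X$ is Lipschitz, Definition 3.1(ii) and the product rule give
$$(\xi\cdot X-p\cdot\dot X)\,dt=-d(p\cdot X)+\sum_i(\nabla_x\bar\psi_i\cdot X)\,d\nu_i.$$
On the support of $\nu_i$, Taylor's formula shows that
$$0\ge\bar\psi_i(t+\delta)-2\bar\psi_i(t)+\bar\psi_i(t-\delta)\ge\nabla_x\bar\psi_i(t)\cdot X(t)-c\delta^2.$$
As $\nu$ is finite, any continuity points $t_0<t_1$ of $p$ in $(\delta,1-\delta)$ satisfy
$$\gamma_0\int_{t_0}^{t_1}|\bar u(t+\delta)-\bar u(t)|^2dt\le(p\cdot X)(t_0)-(p\cdot X)(t_1)+c\delta^2.\tag{6}$$

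**Step 3:** *The boundary terms.* Let $J\subset(0,1)$ be a compact interval, and let $p_J$ equal $p$ on $J$ and zero elsewhere. For small $\delta$,
$$\Big|\int_Jp\cdot X\,dt\Big|=\Big|\int(p_J(t)-p_J(t+\delta))\cdot(\bar x(t+\delta)-\bar x(t))\,dt\Big|\le c\,\delta^2\operatorname{Var}(p_J).$$
Apply this with $J=[\alpha/2,\alpha]$ and with $J=[\beta,(1+\beta)/2]$. We find continuity points $t_0\le\alpha$ and $t_1\ge\beta$, depending on $\delta$, such that
$$(p\cdot X)(t_0)\le c\delta^2,\qquad (p\cdot X)(t_1)\ge-c\delta^2.$$

Suppose next that $\nu$ vanishes on $(0,\epsilon)$, so that $p$ is Lipschitz there. By (3), for almost every $s$,
$$p(s-\delta)\cdot(\bar f(s)-\bar f(s-\delta))\le c\delta,\qquad p(s)\cdot(\bar f(s)-\bar f(s-\delta))\ge-c\delta.$$
For $s\in[2\delta,3\delta]$, either value of $p$ can be replaced by $p(2\delta)$ with an error $O(\delta)$. Hence
$$|(p\cdot X)(2\delta)|=\Big|\int_{2\delta}^{3\delta}p(2\delta)\cdot(\bar f(s)-\bar f(s-\delta))\,ds\Big|\le c\delta^2,$$
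and we may take $t_0=2\delta$. In the same way we may take $t_1=1-2\delta$ if $\nu$ vanishes on $(1-\epsilon,1)$.

In every case the right side of (6) is at most $c\delta^2$. The difference quotients of $\bar u$ are thus bounded in $L^2$ on compact subintervals of $(\alpha,\beta)$, by a constant independent of the subinterval. Therefore $\bar u\in W^{1,2}([\alpha,\beta])$. Since $f$ is locally Lipschitz, the same holds for $\dot{\bar x}$. This proves Theorem 5.1.

**Step 4:** *The corollary.* Take the multipliers of Proposition 4.2 with $\lambda=1$. The Hamiltonian of the augmented problem is $p\cdot f-L+q\cdot b+r\cdot g$. Let $O$ be a bounded open convex set containing the closure of the graph of the process. Since $r\le0$, HC gives
$$\nabla_u^2H\le-\nabla^2_uL\le-4\gamma I\quad\text{on } O$$
for some $\gamma>0$. All other second derivatives in $(t,x,u)$ are bounded on $O$, by Lemma 4.1. Hence L1 holds for large $M$, and Theorem 5.1 applies. ∎

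### B. Proof of Theorem 5.3

We make the state spiral into the singular parameter value of (1). The spiral solves a singular differential equation, which we impose by an exact penalty written as inequalities satisfying MF.

**Step 1:** *The problem.* Identify $\mathbb C^2$ with $\mathbb R^4$. The state is $(\tau,z)\in\mathbb R\times\mathbb C^2$, and in this proof the control is written $(u,v_0,w,v)\in\mathbb C^2\times\mathbb R^3$. Set
$$\Gamma=\operatorname{diag}(2+\mathrm i,\ 2+\mathrm i\sqrt2),\qquad \rho=\tau u+\Gamma z,\qquad y=\operatorname{Re}z_1,\qquad a=\operatorname{Re}z_2,$$
and let $\rho_1,\dots,\rho_4$ be the real coordinates of $\rho$. For a constant $K\ge1$ to be chosen, put
$$G(\tau,u)=K\Big(1+\frac{\tau^2}2\Big)+\frac{|u|^2}{2K}.$$
The problem is
$$
(Q)\quad\begin{cases}\text{Minimize }\frac12\int_0^1(|u|^2+v_0^2+w^2+v^2)\,dt\ \text{ subject to}\\ \dot\tau=-1,\quad\dot z=u,\quad(\tau,z)(0)=(T,z^0),\\ v_0\ge G(\tau,u)\pm\rho_j,\quad j=1,\dots,4,\\ v\ge1+\frac12(a+w)^2+y,\quad v\ge1+\frac12(a-w)^2-y.\end{cases}
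$$
The constraints are quadratic. They are jointly convex because
$$\frac{K\tau^2}2+\frac{u_j^2}{2K}\pm\tau u_j=\frac{(K\tau\pm u_j)^2}{2K}.$$
Increasing $v_0$ and $v$ verifies MF, so HC holds. We take
$$\Omega=\{(T,z^0):\ \tfrac12<T<1,\ \ 0<|z^0_1|<1,\ \ 0<|z^0_2|<1\}.$$

**Step 2:** *The solution.* With $\tau=T-t$, define
$$\bar z(t)=(\tau/T)^\Gamma z^0\quad(t<T),\qquad\bar z(t)=0\quad(t\ge T).$$
Let $\bar u=\dot{\bar z}$, $\bar v_0=G(\tau,\bar u)$ and $(\bar w,\bar v)=(W,V)(\bar y,\bar a)$. Then $\bar\rho=0$, so this is a process. For $t<T$,
$$\bar u=-\Gamma\bar z/\tau=O(\tau),\qquad \dot{\bar u}=(\Gamma^2-\Gamma)\bar z/\tau^2=O(1).$$
Thus $\bar u$ is Lipschitz, uniformly over $\Omega$, and vanishes on $[T,1]$.

Consider any process and put $\eta=z-\bar z$. Then $\eta(0)=0$ and $\tau\dot\eta=\rho-\Gamma\eta$. Since $\eta\cdot\Gamma\eta=2|\eta|^2$, we have $\tau\frac{d}{dt}|\eta|\le|\rho|-2|\eta|$ a.e. on $[0,T]$. Integration by parts gives $3\int_0^T|\eta|\le\int_0^T|\rho|$. As $|\rho|\le2|\rho|_\infty$ in $\mathbb R^4$,
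$$\int_0^T|\eta|\,dt\le\int_0^T|\rho|_\infty\,dt.\tag{7}$$

Let $\Lambda(t,u)=\frac12|u|^2+\frac12G(\tau,u)^2$. Because $v_0\ge G+|\rho|_\infty$ and $G\ge K$, the running cost is at least
$$\Lambda(t,u)+K|\rho|_\infty+\varphi(y,a),$$
with equality for our candidate.

The function
$$\chi(t)=\nabla_u\Lambda(t,\bar u)=\Big(2+\frac{\tau^2}2+\frac{|\bar u|^2}{2K^2}\Big)\bar u$$
vanishes at $T$. It has a Lipschitz constant $c_1$ independent of $K\ge1$ and of the initial state. Let $c_2$ bound the subgradients of $\varphi$ on $[-1,1]^2$. On $[0,T]$, convexity gives
$$\Lambda(t,u)-\Lambda(t,\bar u)\ge\chi\cdot\dot\eta+\tfrac12|\dot\eta|^2,\qquad\varphi(y,a)-\varphi(\bar y,\bar a)\ge-c_2|\eta|,$$
and $\int_0^T\chi\cdot\dot\eta=-\int_0^T\dot\chi\cdot\eta\ge-c_1\int_0^T|\eta|$. On $[T,1]$ we have $\Lambda(t,u)\ge\Lambda(t,0)+\frac12|u|^2$ and $\varphi\ge\varphi(0,0)$.

Fix $K=1+c_1+c_2$. By (7), the cost of the process exceeds that of the candidate by at least $\frac12\int_0^1|\dot\eta|^2dt$. So the candidate is optimal, and every minimizer has $z=\bar z$. The remaining controls are then determined pointwise, which proves uniqueness. The control is bounded and the final state is free, so Corollary 5.2 places the control in $W^{1,2}$.

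**Step 3:** *The control is not Lipschitz.* For $t<T$,
$$\bar y=A_1\tau^2\cos(\log\tau+\phi_1),\qquad\bar a=A_2\tau^2\cos(\sqrt2\log\tau+\phi_2),$$
where $A_1,A_2>0$. For large integers $j$, set $\tau_j=\exp(\pi/2-\phi_1-j\pi)$ and $t_j=T-\tau_j$. Then
$$\bar y(t_j)=0,\qquad|\dot{\bar y}(t_j)|=A_1\tau_j,\qquad\bar a(t_j)=A_2\tau_j^2\cos\vartheta_j,$$
with $\vartheta_j=\phi_2+\sqrt2(\pi/2-\phi_1)-\sqrt2\,j\pi$.

Since $\sqrt2$ is irrational, $\cos\vartheta_j$ vanishes for at most one $j$. For every other $j$, formula (2) holds near $t_j$, and
$$|\dot{\bar w}(t_j)|=\frac{|\dot{\bar y}(t_j)|}{|\bar a(t_j)|}\ge\frac{A_1}{A_2\tau_j}\longrightarrow\infty.$$
This proves (a).

**Step 4:** *The category argument.* Let $E_m$ be the set of initial states in $\Omega$ for which $|\bar w(s)-\bar w(t)|\le m\,\omega(|s-t|)$ for all $s\neq t$. It is closed in $\Omega$, since $\bar w(t)$ depends continuously on the initial state. It suffices to show that $E_m$ has empty interior.

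Start from any point of $\Omega$. Rotating $z_2^0$ shifts $\phi_2$ and leaves $\bar y$ unchanged. The numbers $\vartheta_j$ are dense modulo $\pi$, so an arbitrarily small rotation makes $\bar a(t_j)=0$ for some $j$. Fix this $j$ and put $\sigma=|\dot{\bar y}(t_j)|>0$.

A further small rotation gives $\bar a(t_j)=\epsilon$, with $\epsilon>0$ as small as we please. Set $\delta=\epsilon^2/(4\sigma)$. As $\epsilon\to0$,
$$|\bar y(t_j+\delta)|=(\tfrac14+o(1))\epsilon^2,\qquad\bar a(t_j+\delta)=(1+o(1))\epsilon.$$
Thus (2) applies at both $t_j$ and $t_j+\delta$, and
$$|\bar w(t_j+\delta)-\bar w(t_j)|=(\tfrac14+o(1))\epsilon=(\tfrac12+o(1))\sqrt{\sigma\delta}.$$
This exceeds $m\,\omega(\delta)$ for small $\epsilon$, which proves (b). ∎

### C. Proof of Theorem 5.4

**Step 1:** *$\Sigma$ is nowhere dense.* It is closed by definition. We first prove a Lipschitz estimate anchored at an arbitrary $t_0\in[0,1]$, following Robinson's argument for nonlinear programs [13].

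We know that $\bar u$ is continuous and $p$ is Lipschitz. Let $\mathcal M$ be the polyhedron of pairs $(q,r)$ satisfying
$$r\le0,\qquad r_i=0\ \ (i\notin\mathcal I_a(t_0)),\qquad\nabla_uH(t_0,\bar x(t_0),p(t_0),q,r,\bar u(t_0))=0.$$
It is nonempty, since it contains every cluster point of $(q(t),r(t))$ as $t\to t_0$ in $\mathcal T$.

For $t\in\mathcal T$ near $t_0$, put $\delta=|t-t_0|$ and $d=\bar u(t)-\bar u(t_0)$. The pair $(q(t),r(t))$ satisfies the first two conditions exactly, and the third up to $O(\delta+|d|)$. By Hoffman's error bound for linear systems [12], it lies within $c(\delta+|d|)$ of some $(q_0,r_0)\in\mathcal M$. Here $c$ depends on $t_0$.

The concavity established in part A, Step 4, holds for all bounded multipliers with $r\le0$. Hence (3) holds with base point $t$ and multipliers $(q(t),r(t))$, and also with base point $t_0$ and multipliers $(q_0,r_0)$. In both cases $(\theta,\xi)=\nabla_{t,x}H$.

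The two values of $(\theta,\xi)$ differ by $O(\delta+|d|)$, as do those of $\bar f$. The two values of $p$ differ by $O(\delta)$. Adding the two inequalities gives
$$2\gamma_0|d|^2\le c\,\delta(\delta+|d|),$$
and so $|d|\le c\delta$. By continuity and boundedness of $\bar u$, an estimate of this form holds for all $t\in[0,1]$.

The closed sets
$$F_m=\{t_0:\ |\bar u(t)-\bar u(t_0)|\le m|t-t_0|\ \text{ for all }t\in[0,1]\}$$
therefore cover $[0,1]$. By Baire's theorem the union of their interiors is dense. This union is disjoint from $\Sigma$.

**Step 2:** *The converse.* We use the problem of Example 5.5 with other functions $y(t)$ and $a(t)$. If $\Sigma$ is empty, take $y=a=0$.

Otherwise, for each $m$ choose finitely many new points of $(0,1)\setminus\Sigma$, each within $1/m$ of $\Sigma$, such that every point of $\Sigma$ is within $1/m$ of one of them. This gives distinct points $t_j$ whose set of accumulation points is $\Sigma$. Choose disjoint closed intervals $I_j\subset(0,1)\setminus\Sigma$, centred at $t_j$, with lengths tending to zero.

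Let $y_j$ be smooth, supported in $I_j$, and equal to $\sigma_j(t-t_j)$ on the middle half of $I_j$, with $\sigma_j>0$. Let $a_j$ be smooth and supported in the middle quarter of $I_j$, with $0<a_j(t_j)\le\sigma_j/j$. By scaling first $y_j$ and then $a_j$, we arrange that both have $C^j$ norm at most $2^{-j}$.

The sums $y=\sum y_j$ and $a=\sum a_j$ are $C^\infty$. The resulting problem satisfies HC, and its optimal control is $(W,V)(y(t),a(t))$.

If $t\notin\Sigma$, then either $a$ vanishes near $t$ or $(y(t),a(t))\ne(0,0)$. In both cases the control is Lipschitz near $t$, by Lemma 4.3. On the other hand, (2) gives $|\dot{\bar w}(t_j)|=\sigma_j/a_j(t_j)\ge j$. Hence the control is not Lipschitz near any point of $\Sigma$. ∎
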